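# Universal Coding in Co-Forests and Isotone Regression beyond Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Topsøe obtained the universal code for the antitone distributions on a finite co-tree by isotone regression. We extend this from logarithmic loss to every closed, convex, permutation invariant system of loss vectors that is bounded below. We prove that co-forests are the only finite orders for which one solution, up to a constant, serves all such systems with the same entropies at uniform distributions. On co-forests we also solve the problem exactly for binary prefix codes, and for every data-processing divergence that is quasi-convex in its first argument and lower semicontinuous in its second. For orders with two levels, computing the Shannon minimax redundancy to inverse polynomial accuracy is NP-hard.**

***Index Terms*—Universal coding, isotone regression, majorization, prefix codes, data processing.**

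## I. Introduction

Consider a finite partially ordered set $\Omega$ with a strictly positive weight function $w$.

The model $\mathcal P$ consists of the distributions $P$ on $\Omega$ for which $P/w$ is antitone. *Universal coding* asks for a code whose largest redundancy over $\mathcal P$ is as small as possible. *Isotone regression* asks for the isotone function nearest to a given function, the *prior*, in the $w$-weighted $L^2$-norm.

For $w\equiv1$, Ryabko [1] solved the coding problem for chains, and Petersen and Topsøe [2] gave an algorithm for co-trees. Topsøe [3, Theorem 4.1] then proved that the universal code of a co-tree is the normalized isotone regression of an explicit prior. We know of no later strengthening of this theorem. It concerns real-valued code lengths and Kullback–Leibler redundancy, and its proof compares the optimality conditions of the two problems. An extension to Bregman divergences is mentioned in [3] as a possibility.

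We improve the theorem as follows.

- On a co-forest, normalized regression solves the problem for every *code system* in the sense of Section III (Theorem 4.1). This covers logarithmic loss with arbitrary weights. For $w\equiv1$ it covers every closed, convex, permutation invariant set of loss vectors that is bounded below.
- For such symmetric systems the solution depends, up to a constant, only on the entropies of uniform distributions. No order other than a co-forest has this property (Theorem 4.2).
- On a co-forest with $w\equiv1$, an exactly optimal binary prefix code is obtained by rounding a regression (Theorem 4.3).
- For logarithmic loss, the regression formula survives when nodes are replaced by arbitrary orders, subject to a size condition (Corollary 4.1).
- On a co-forest, a non-linear form of regression gives a minimax predictor for every divergence satisfying data processing, quasi-convexity and lower semicontinuity (Theorem 5.1). For Rényi divergences of finite positive order, least squares regression suffices (Theorem 5.2).
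- For orders with two levels, approximating the Shannon minimax redundancy within $|\Omega|^{-10}$ is NP-hard (Theorem 6.1).

The main tool is majorization. It is classical that isotone regression optimizes many convex criteria at once, see Barlow and Brunk [4]. For linear constraints of network or submodular type, which include laminar constraints, the phenomenon was developed by Veinott [5], Fujishige [6] and Tamir [7]. Schoot Uiterkamp et al. [8] treat both real and integer variables, and [9] gives converse results for such simultaneous optimization. Our Lemma 2.1 belongs to this theory and is not claimed as new. Theorem 2.1 allows non-linear and non-convex constraints, as general divergences require.

## II. Basics of majorization and isotone regression

As in [3], elements of $\Omega$ are *nodes* and real functions on nodes are *valuations*. We write $a^\downarrow=\{b\mid b\le a\}$ for the *left section* of $a$, and $a^-$ for the set of immediate predecessors of $a$. Put
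$$x[A]=\sum_{a\in A}w(a)x(a),\qquad W_a=\sum_{b\le a}w(b).$$

The order is a *co-forest* if no node lies below two incomparable nodes. A *co-tree* is a connected co-forest. In this section $\Omega$ is a co-forest. Each non-maximal node $a$ then has one immediate successor $a^+$. Each $a^\downarrow$ is the disjoint union of $\{a\}$ and the sets $b^\downarrow$, $b\in a^-$.

For valuations on a set $A$, write $x\preceq y$ if
$$(s-y)_+[A]\le (s-x)_+[A]\quad\text{for all real }s. \tag{1}$$
This relation is transitive, is preserved when a constant is added to both sides, and is implied by $x\le y$. If $x\preceq y$ and $x[A]=y[A]$, we call $y$ a *smoothing* of $x$. We use three standard facts, see [10, Chapters 2, 4, 5 and 14].

- **(M1)** If $x\preceq y$, then $\psi(y)[A]\le\psi(x)[A]$ for every convex non-increasing $\psi$ on an interval containing the values of $x$ and $y$.
- **(M2)** For $w\equiv1$, we have $x\preceq y$ if and only if $y\ge x'$ for some convex combination $x'$ of permutations of $x$.
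- **(M3)** If $y$ is a smoothing of $x$, there is a stochastic matrix $T$ on $A$ with $wT=w$ and $(wx)T=wy$.

A set $F_a$ of valuations on $a^\downarrow$ is *admissible* if it is closed, it contains all smoothings of its members, and $x[a^\downarrow]$ is bounded above on it.

Given admissible sets $(F_a)_{a\in\Omega}$, *capping* is the following recursion of water-filling type, run from the minimal nodes upwards. Suppose $y^b$ has been defined on $b^\downarrow$ for each $b\in a^-$. For real $t$ put
$$y^{a,t}(a)=t,\qquad y^{a,t}=\min(y^b,t)\ \text{ on } b^\downarrow\quad(b\in a^-).$$
If no $y^{a,t}$ belongs to $F_a$, capping *fails*. Otherwise there is a largest $t=t_a$ with $y^{a,t}\in F_a$, and we put $y^a=y^{a,t_a}$. If capping succeeds at every node, its output is
$$\hat y(b)=\min_{a\ge b}t_a .$$
The output is isotone. On $a^\downarrow$ we have $\hat y\le y^a$, with equality if $a$ is maximal.

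**Theorem 2.1:** [Optimality of capping]. Let the sets $F_a$ be admissible. Let $x$ be a valuation whose restriction to $a^\downarrow$ belongs to $F_a$ for every $a$. Then capping succeeds and $x\preceq\hat y$.

*Proof:* We show by induction that $y^a$ exists and that $x\preceq y^a$ on $a^\downarrow$. Assume this for all $b\in a^-$. The map $t\mapsto y^{a,t}[a^\downarrow]$ is a continuous increasing bijection of $\mathbb R$. Choose $\tau$ such that $u=y^{a,\tau}$ satisfies $u[a^\downarrow]=x[a^\downarrow]$.

For $s\le\tau$, the function $(s-u)_+$ vanishes at $a$ and equals $(s-y^b)_+$ on $b^\downarrow$. Hence
$$(s-u)_+[a^\downarrow]=\sum_{b\in a^-}(s-y^b)_+[b^\downarrow]\le(s-x)_+[a^\downarrow].$$
For $s>\tau$ we have $u<s$, and so
$$(s-u)_+[a^\downarrow]=sW_a-x[a^\downarrow]\le(s-x)_+[a^\downarrow].$$
Thus $u$ is a smoothing of $x$ on $a^\downarrow$, and $u\in F_a$. It follows that $t_a$ exists, that $t_a\ge\tau$, and that $x\preceq u\le y^a$. Finally, add the inequalities (1) over the left sections of the maximal nodes. ∎

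For a valuation $g$, define
$$B_g=\{x\mid x[a^\downarrow]\le g(a)\text{ for all }a\},\qquad \partial g(a)=\frac1{w(a)}\Big(g(a)-\sum_{b\in a^-}g(b)\Big).$$
By telescoping, $\partial g[a^\downarrow]=g(a)$. The *spectrum* $\sigma(y)$ of an isotone valuation $y$ consists of the maximal nodes and the nodes with $y(a)<y(a^+)$.

**Lemma 2.1:** [Linear constraints]. Let $y^*$ be the isotone regression of $\partial g$. Then $y^*\in B_g$, and $y^*[a^\downarrow]=g(a)$ for $a\in\sigma(y^*)$. Moreover, $x\preceq y^*$ for all $x\in B_g$.

*Proof:* The half-spaces $F_a=\{x\mid x[a^\downarrow]\le g(a)\}$ are admissible. Capping succeeds for them, with $y^a[a^\downarrow]=g(a)$. Hence $\delta(a)=g(a)-\hat y[a^\downarrow]\ge0$. If $a\in\sigma(\hat y)$, then $t_a<t_c$ for all $c>a$, so $\hat y=y^a$ on $a^\downarrow$ and $\delta(a)=0$. By Theorem 2.1, it only remains to show that $\hat y=y^*$.

Every valuation can be written as
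$$x=\sum_{a\text{ maximal}}x(a)1_{a^\downarrow}-\sum_{a\text{ not maximal}}\big(x(a^+)-x(a)\big)1_{a^\downarrow}.$$
In the weighted inner product this gives
$$\langle x,\hat y-\partial g\rangle_w=\sum_{a\text{ not maximal}}\big(x(a^+)-x(a)\big)\delta(a).$$
The sum is non-negative for isotone $x$ and zero for $x=\hat y$. Therefore $\|x-\partial g\|^2\ge\|x-\hat y\|^2+\|\hat y-\partial g\|^2$ for all isotone $x$. ∎

## III. Basics of universal coding in code systems

Let $\Omega$ be any finite order. A *code system* is a non-empty closed set $K$ of valuations, bounded below, such that $\kappa\in K$ and $\kappa\preceq\kappa'$ imply $\kappa'\in K$. The number $\kappa(a)$ is the loss when $a$ occurs.

Write $\langle\kappa,P\rangle=\sum_aP(a)\kappa(a)$. Following Grünwald and Dawid [11], define entropy and redundancy by
$$\mathrm H(P)=\inf_{\kappa\in K}\langle\kappa,P\rangle,\qquad \mathrm R(\kappa)=\sup_{P\in\mathcal P}\big(\langle\kappa,P\rangle-\mathrm H(P)\big).$$
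A code in $K$ is *universal* if it attains $\mathrm R_{\min}=\inf_{\kappa\in K}\mathrm R(\kappa)$.

For a non-empty lower set $L$, let $U_L$ be the distribution on $L$ proportional to $w$, and put $U_a=U_{a^\downarrow}$. Slicing $P/w$ by its level sets shows that $\mathcal P$ is the convex hull of the $U_L$. Since $\mathrm H$ is concave,
$$\mathrm R(\kappa)=\max_L\big(\langle\kappa,U_L\rangle-\mathrm H(U_L)\big). \tag{2}$$
In a co-forest every lower set is a disjoint union of left sections. Then $\mathcal P$ is the convex hull of the $U_a$, and only these are needed in (2).

There are two main kinds of examples.

*The Kraft system* is $K=\{\kappa\mid e^{-\kappa}[\Omega]\le1\}$. It is a code system by (M1), and $\mathrm H(U_a)=\ln W_a$. If $Q=we^{-\kappa}$ is a distribution, then $\langle\kappa,P\rangle-\mathrm H(P)$ is the Kullback–Leibler divergence $\mathrm D(P\|Q)$.

*A symmetric system*, defined for $w\equiv1$, is a non-empty closed convex set of valuations that is bounded below, invariant under all permutations of the nodes, and closed under pointwise increase. It is a code system by (M2). Closure under pointwise increase is harmless, since adding larger losses changes neither $\mathrm H$ nor $\mathrm R_{\min}$. The *profile* of a symmetric system is $(h_1,\dots,h_{|\Omega|})$, where $h_j$ is the entropy of a uniform distribution on $j$ nodes.

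## IV. Universal codes from isotone regression

**Theorem 4.1:** Let $\Omega$ be a finite co-forest with positive weights, and let $K$ be a code system with entropy $\mathrm H$. Let $y^*$ be the isotone regression of
$$y_0(a)=\frac1{w(a)}\Big(W_a\mathrm H(U_a)-\sum_{b\in a^-}W_b\mathrm H(U_b)\Big).$$
Then $\mathrm R_{\min}=\min\{r\mid y^*+r\in K\}$, and $\kappa^*=y^*+\mathrm R_{\min}$ is universal. Every universal code $\kappa$ satisfies $\kappa\preceq\kappa^*$. If $K$ is convex, then
$$\mathrm R_{\min}=\max_P\big(\mathrm H(P)-\langle y^*,P\rangle\big), \tag{3}$$
where $P$ ranges over all distributions on $\Omega$.

*Proof:* Put $g(a)=W_a\mathrm H(U_a)$. By (2), $\mathrm R(\kappa)\le r$ if and only if $\kappa-r\in B_g$. The set $\{r\mid y^*+r\in K\}$ is non-empty, closed and bounded below, so it has a least element $r^*$. Since $y^*\in B_g$, we have $\mathrm R(y^*+r^*)\le r^*$.

Now let $\kappa\in K$ and $r=\mathrm R(\kappa)$. Lemma 2.1 gives $\kappa\preceq y^*+r$. Hence $y^*+r\in K$ and $r\ge r^*$. This proves everything except (3).

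If $K$ is convex, the separation theorem shows that $\kappa\in K$ exactly when $\langle\kappa,P\rangle\ge\mathrm H(P)$ for all $P$. This gives (3). The maximum exists because $\mathrm H$ is upper semicontinuous. ∎

For the Kraft system, $\mathrm R_{\min}=\ln\big(e^{-y^*}[\Omega]\big)$. With $w\equiv1$ this is the formula of [3].

For Bregman divergences, take $w\equiv1$ and a symmetric concave function $\mathrm H$ that is differentiable on a neighbourhood of the simplex. Put
$$s_Q(a)=\mathrm H(Q)+\nabla\mathrm H(Q)\cdot(1_{\{a\}}-Q).$$
The symmetric system $\{\kappa\mid\langle\kappa,P\rangle\ge\mathrm H(P)\text{ for all }P\}$ contains each $s_Q$ and has entropy $\mathrm H$. The Bregman divergence of $P$ from $Q$ is $\langle s_Q,P\rangle-\mathrm H(P)$. At a maximizer $P^*$ in (3), the first order conditions read $s_{P^*}\le\kappa^*$. So $P^*$ is a minimax predictor. For the Brier score, $\mathrm H(P)=1-\sum_aP(a)^2$, the prior is simply $y_0(a)=|a^-|$.

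The prior in Theorem 4.1 depends on a symmetric system only through its profile. This leads to a characterization of co-forests.

**Theorem 4.2:** [Converse]. For a finite order $\Omega$ with $w\equiv1$, the following are equivalent.

1. $\Omega$ is a co-forest.
2. For each profile $h$ there is a valuation $y$ such that every symmetric system with profile $h$ has a universal code of the form $y+\text{constant}$.

*Proof:* Theorem 4.1 shows that 1 implies 2. Suppose now that two incomparable nodes $a,b$ have a common lower bound. Put
$$n=|\Omega|,\qquad L_0=a^\downarrow\cup b^\downarrow,\qquad k=|L_0|.$$
Call a lower set *small* if it has fewer than $k$ nodes, and let $S$ be the union of the small sets. The set $L_0$ is connected and contained in $S$.

We first show that $1_S$ is not a positive combination of indicators of small sets. These indicators are antitone. In such a combination, each of them would therefore take equal values at comparable nodes of $S$, and so be constant on $L_0$. One of the small sets would then contain $L_0$, which is impossible.

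By Farkas' lemma there is a function $z$ on $S$ with $z[S]>0$ and $z[L]\le0$ for all small $L$. Extend $z$ to $\Omega$ by the value $\max_Sz$, and scale it so that $|z|\le\frac12$. Its mean $\mu$ is positive. Every convex combination $z'$ of permutations of $z$ satisfies
$$z'[S]\ge z[S]>0. \tag{4}$$

Let $h_j=0$ for $j<k$, $h_j=1$ for $k\le j<n$, and $h_n=2$. By (2), all systems with this profile share the redundancy functional
$$\mathrm R(x)=\max_L\big(x[L]/|L|-h_{|L|}\big).$$
Put $c_1\equiv2$ and $c_2=z+2-\mu$. Both have mean 2 and all values at least 1. Also $\mathrm R(c_1)\le2$ and $\mathrm R(c_2)\le2-\mu$.

For $M\ge2n$ and $i=1,2$, let $K_{i,M}$ be the smallest symmetric system containing $c_i$ and the two vectors
$$(\underbrace{0,\dots,0}_{k-1},M,\dots,M),\qquad(1,\dots,1,M).$$
The $j$th entry of its profile is the least mean of $j$ entries of one of the three generators. This is $h_j$.

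Suppose $y$ is as in condition 2, and add a constant so that $\mathrm R(y)=0$. If $y+r$ is universal in $K_{i,M}$, then $r\le\mathrm R(c_i)$. Hence $y+\mathrm R(c_i)\in K_{i,M}$. This means that
$$y+\mathrm R(c_i)\ge(1-\lambda)c'+\lambda u$$
for some $\lambda\in[0,1]$, some convex combination $c'$ of permutations of $c_i$, and some $u\ge0$ with $u[\Omega]\ge M$. Summing over $\Omega$ shows that $\lambda=O(1/M)$. Let $M\to\infty$. By compactness, $y+\mathrm R(c_i)\ge c_i'$ for some convex combination $c_i'$ of permutations of $c_i$.

For $i=1$ we obtain $y\ge0$. Since $y[L]\le0$ for all small $L$, it follows that $y$ vanishes on $S$. For $i=2$ we obtain $y\ge z'$ with $z'$ as in (4), so $y[S]>0$. This is a contradiction. ∎

We next require integer lengths. Take $w\equiv1$. By Kraft's theorem, a binary prefix code may be identified with an integer valuation $\ell$ such that $\sum_a2^{-\ell(a)}\le1$. Define $\mathrm R(\ell)$ as before, but let $\mathrm H$ be any finite concave function. Natural choices are Shannon entropy in bits and the expected length of a Huffman code.

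Let $\psi$ be the piecewise linear function that agrees with $2^{-t}$ at the integers. List the nodes of the co-forest depth first as $a_1,\dots,a_n$, so that each left section is an interval of the list.

**Theorem 4.3:** [Prefix codes]. Let $\Omega$ be a finite co-forest with $w\equiv1$. For real $R$, put $g_R(a)=\lfloor W_a(\mathrm H(U_a)+R)\rfloor$, and let $y_R$ be the isotone regression of $\partial g_R$. A binary prefix code with $\mathrm R(\ell)\le R$ exists if and only if
$$\sum_a\psi\big(y_R(a)\big)\le1. \tag{5}$$
In that case one such code is
$$\ell(a_i)=\lfloor Y_i\rfloor-\lfloor Y_{i-1}\rfloor,\qquad Y_i=\sum_{j\le i}y_R(a_j). \tag{6}$$

*Proof:* An integer valuation has redundancy at most $R$ exactly when it belongs to $B_{g_R}$. Necessity of (5) thus follows from Lemma 2.1 and (M1).

For sufficiency, define $\ell$ by (6). On any interval of the list, the sums of $\ell$ and $y_R$ differ by less than 1. Hence each $\ell(a)$ is $\lfloor y_R(a)\rfloor$ or $\lceil y_R(a)\rceil$. Since $g_R$ is integer valued, Lemma 2.1 also gives $\ell\in B_{g_R}$ and $\ell[a^\downarrow]=y_R[a^\downarrow]$ for $a\in\sigma(y_R)$.

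For $a\in\sigma(y_R)$, let $C_a$ be $a^\downarrow$ with the left sections of all lower spectral nodes removed. The sets $C_a$ partition $\Omega$. On each of them $y_R$ is constant, and subtraction gives $\ell[C_a]=y_R[C_a]$. As $\psi$ is affine between consecutive integers, $\psi(\ell)[C_a]=\psi(y_R)[C_a]$. So (5) is Kraft's inequality for $\ell$. ∎

Rounding partial sums as in (6) is a standard device. For the different criterion of pointwise redundancy, optimal prefix codes were obtained by rounding in [12].

Theorem 4.2 does not prevent a particular loss from having a regression formula on other orders. Let $\Omega$ be a co-forest with positive integer weights. Form an order $\Gamma$ by replacing each node $a$ with an arbitrary ordered *block* of $w(a)$ nodes. Nodes in different blocks are compared as in $\Omega$.

**Corollary 4.1:** Assume that every node with $w(a)>1$ satisfies
$$w(a)\le\sum_{b\in a^-}W_b\ln\frac{W_a}{W_b}. \tag{7}$$
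Let $\kappa^*$ be the code of Theorem 4.1 for the Kraft system on $(\Omega,w)$. Then $\kappa^*$, taken constant on each block, is universal for the Kraft system on $\Gamma$ with unit weights. The two minimax redundancies are equal.

*Proof:* Merging each block to a point maps the uniform distribution on the blocks of $a^\downarrow$ to $U_a$. By data processing, the minimax redundancy of $\Gamma$ is at least that of $\Omega$.

Put $f(t)=t\ln t$. By (2), it remains to show that the sum of $y^*$ over any non-empty lower set $L$ of $\Gamma$ is at most $f(|L|)$. The nodes whose blocks meet $L$ form a disjoint union of left sections. As $f$ is superadditive, we may assume that they form a single section $a^\downarrow$. Then $L$ contains all blocks below $a$ and omits $d<w(a)$ nodes of the block of $a$.

The case $d=0$ follows from Lemma 2.1. If $d>0$, then (7) applies, and it says that $y_0(a)\ge1+\ln W_a=f'(W_a)$. With $\theta=d/w(a)$, the sum in question is
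$$(1-\theta)y^*[a^\downarrow]+\theta\sum_{b\in a^-}y^*[b^\downarrow]\le f(W_a)-d\,y_0(a)\le f(W_a-d),$$
by Lemma 2.1 and convexity of $f$. ∎

Every finite order can occur as a block, since (7) holds when $a$ has sufficiently many immediate predecessors.

## V. Universal prediction from data processing

In this section $D$ assigns a value in $[0,\infty]$ to each pair of distributions on a common finite set. We assume:

- **(D1)** $D(PT\|QT)\le D(P\|Q)$ for every stochastic matrix $T$;
- **(D2)** $D(P\|Q)$ is quasi-convex in $P$;
- **(D3)** $D(P\|Q)$ is lower semicontinuous in $Q$.

These conditions hold for all $f$-divergences and for Rényi divergences of all orders in $[0,\infty]$, see [13, Theorems 9, 13 and 18] for the latter. Put
$$\mathrm R(Q)=\sup_{P\in\mathcal P}D(P\|Q),\qquad \mathrm R_{\min}=\min_Q\mathrm R(Q).$$
The minimum exists by (D3). On a co-forest, (D2) gives $\mathrm R(Q)=\max_aD(U_a\|Q)$.

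Let $q\ge0$ be a valuation on $a^\downarrow$ with $q[a^\downarrow]\le1$. Complete $wq$ to a distribution $Q_q$ by putting the missing mass on a new symbol $*$, and set $d_a(q)=D(U_a\|Q_q)$.

For real $R$, *filling at level $R$* runs from the minimal nodes upwards. For $t\ge0$ put
$$q^{a,t}(a)=t,\qquad q^{a,t}=\max(q^b,t)\ \text{ on }b^\downarrow\quad(b\in a^-).$$
Let $t_a$ be the least $t$ with $q^{a,t}[a^\downarrow]\le1$ and $d_a(q^{a,t})\le R$, and put $q^a=q^{a,t_a}$. If there is no such $t$, filling fails. If it succeeds at every node, the output is $q_R(b)=\max_{a\ge b}t_a$.

**Theorem 5.1:** Let $\Omega$ be a finite co-forest with positive weights, and let $D$ satisfy (D1)–(D3). Then $\mathrm R_{\min}\le R$ if and only if filling at level $R$ succeeds and $q_R[\Omega]\le1$. In that case every distribution $Q\ge wq_R$ has $\mathrm R(Q)\le R$.

In particular, if $R=\mathrm R_{\min}$ is finite, then $w(q_R+c)$, with $c\ge0$ the normalizing constant, is a minimax predictor and belongs to $\mathcal P$.

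*Proof:* We draw three consequences from (D1).

(i) For any distribution $Q$ on $\Omega$, we have $D(U_a\|Q)=d_a(q)$, where $q$ is the restriction of $Q/w$ to $a^\downarrow$. Indeed, one channel merges the complement of $a^\downarrow$ into $*$. Another splits $*$ according to $Q$, or arbitrarily if $*$ has no mass. Both fix $U_a$.

(ii) If $0\le q\le q'$ and $q'[a^\downarrow]\le1$, then $d_a(q')\le d_a(q)$. Use the channel that fixes the nodes of $a^\downarrow$ and supplies the mass $w(q'-q)$ from $*$.

(iii) Let $q\ge0$ with $q[a^\downarrow]\le1$, and let $-q'$ be a smoothing of $-q$. The matrix in (M3), extended to fix $*$, preserves $U_a$ and maps $wq$ to $wq'$. Hence $q'\ge0$, $q'[a^\downarrow]=q[a^\downarrow]$ and $d_a(q')\le d_a(q)$.

By (iii) and (D3), the sets
$$F_a=\{-q\mid q\ge0,\ q[a^\downarrow]\le1,\ d_a(q)\le R\}$$
are admissible. Filling is capping for these sets with the signs reversed.

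Suppose $\mathrm R(Q)\le R$. By (i), Theorem 2.1 applies to $x=-Q/w$. So filling succeeds and $-Q/w\preceq-q_R$. Applying (M1) to the function $t\mapsto-t$ gives $q_R[\Omega]\le1$.

Conversely, suppose filling succeeds and $q_R[\Omega]\le1$. Then distributions $Q\ge wq_R$ exist. Each of them satisfies $Q/w\ge q^a$ on $a^\downarrow$. By (i) and (ii), $D(U_a\|Q)\le d_a(q^a)\le R$ for all $a$. ∎

For the Rényi divergence $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_aP(a)^\alpha Q(a)^{1-\alpha}$, no search for $R$ is needed. The order $\alpha=1$ is covered by Theorem 4.1.

**Theorem 5.2:** Let $\Omega$ be a finite co-forest with positive weights, and let $0<\alpha<\infty$, $\alpha\ne1$. Put $g(a)=W_a^\alpha/(\alpha-1)$, let $y^*$ be the isotone regression of $\partial g$, and define
$$q^*=\big((\alpha-1)y^*\big)_+^{1/(1-\alpha)},\qquad Z=q^*[\Omega].$$
Then $wq^*/Z$ is a minimax predictor for $D_\alpha$, and $\mathrm R_{\min}=\ln Z$.

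*Proof:* If $\alpha>1$, then $B_g$ contains a positive constant, so $y^*>0$ by Lemma 2.1 and (1). If $\alpha<1$, then $g<0$, so $y^*$ has a negative value. In both cases $0<Z<\infty$.

Let $Q$ be a distribution, strictly positive if $\alpha>1$, as otherwise $\mathrm R(Q)=\infty$. For real $R$ put $q=e^RQ/w$. Then
$$D_\alpha(U_a\|Q)=R+\frac1{\alpha-1}\ln\frac{q^{1-\alpha}[a^\downarrow]}{W_a^\alpha}.$$
So $\mathrm R(Q)\le R$ exactly when $x=q^{1-\alpha}/(\alpha-1)$ belongs to $B_g$.

The function $t\mapsto((\alpha-1)t)_+^{1/(1-\alpha)}$ is convex and non-increasing, on $(0,\infty)$ if $\alpha>1$ and on $\mathbb R$ if $\alpha<1$. By Lemma 2.1 and (M1), $x\in B_g$ implies $Z\le q[\Omega]=e^R$. Thus $\mathrm R_{\min}\ge\ln Z$.

For $Q=wq^*/Z$ and $R=\ln Z$, we get $x=y^*$ if $\alpha>1$ and $x=\min(y^*,0)$ if $\alpha<1$. Both belong to $B_g$. ∎

## VI. Algorithmic aspects

On a co-forest with $n$ nodes, isotone regression takes $O(n\log n)$ arithmetic operations [14]. Theorems 4.1 and 5.2 each require one regression and one normalization.

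Consider Theorem 4.3 with Shannon entropy in bits. The optimal redundancy lies in $[0,\lceil\log_2n\rceil]$ and has the form $j/W_a-\log_2W_a$ with $j$ an integer. There are $O(n^2\log n)$ such candidates. Comparing them and evaluating $g_R$ reduce to comparisons of integer powers with polynomially many digits. Testing (5) for each candidate therefore finds an exactly optimal prefix code in polynomial time.

For general orders the original problem is already hard.

**Theorem 6.1:** For the Kraft system with $w\equiv1$, it is NP-hard to approximate $\mathrm R_{\min}$ within additive error $|\Omega|^{-10}$. This holds even if every chain of $\Omega$ has at most two nodes.

*Proof:* We reduce from the clique problem [15]. Let $G$ have $n$ vertices and at least one edge, and let $3\le k\le n$. Put $p=9n^3$ and $f(t)=t\ln t$.

*An auxiliary graph.* Give a graph with $v$ vertices and $m\ge1$ edges the cost $f(pv+m)/m$. This is at least $\ln(pv+m)$. Among graphs without a $k$-clique, choose one of least cost and call it $J$. From now on $v$, $m$ and $c$ denote its number of vertices, number of edges and cost.

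The complete bipartite graph with $p$ vertices on each side has cost $3\ln(3p^2)\le9\ln p$. Hence
$$pv+m\le e^c\le27p^6. \tag{8}$$
Since $m<v^2/2$, we also have $c>(2p/v)\ln p$. Therefore $v>2p/9\ge2k^3$.

By Turán's theorem [16], the balanced complete $(k-1)$-partite graph has the most edges among graphs of given order without a $k$-clique. Thus $J$ can be found in polynomial time by searching the feasible pairs $(v,m)$ with $pv+m\le27p^6$. Costs are compared exactly through integer powers. Turán's theorem also gives $m\le(1-\frac1{k-1})v^2/2$.

Let $J'$ be the complete $k$-partite graph with classes of size $\lfloor(v-1)/k\rfloor$. Its order $v'$ satisfies $v-k\le v'<v$, so
$$\Big(\frac{v'}v\Big)^2\ge1-\frac{2k}v\ge1-\frac1{(k-1)^2}=\frac{1-1/(k-1)}{1-1/k}.$$
Hence $J'$ has at least $m$ edges, although it has fewer than $v$ vertices.

*The order.* Form $G_1$ by replacing each vertex of $G$ with $v$ independent copies, joining copies of adjacent vertices. Form $G_2$ by attaching a fresh copy of $J$ to each edge of $G_1$, identifying that edge with one edge of $J$.

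The copies of $J$ partition the edges of $G_2$. Each vertex lies in at most $nv\le e^c$ copies. A clique containing a vertex outside $G_1$ lies within one copy. So if $G$ has no $k$-clique, neither has $G_2$. If $G$ has a $k$-clique, then $G_2$ contains $J'$.

Let $\Omega$ have $p$ minimal nodes for each vertex of $G_2$. For each edge add one node, placed above the $2p$ nodes of its endpoints. Put $\nu=|\Omega|\ge2p$. Let $y$ be $0$ on the minimal nodes and $c$ on the edge nodes. Put $Z=e^{-y}[\Omega]$ and $Q=e^{-y}/Z$. By (8), $Q\ge\nu^{-7}$ everywhere. For every non-empty lower set $L$,
$$\mathrm D(U_L\|Q)=\ln Z+\frac{y[L]-f(|L|)}{|L|}. \tag{9}$$

*If $G$ has no $k$-clique,* consider a lower set $L$ with $m_1\ge1$ edge nodes, and let $v_1$ be the number of endpoints of these edges. By the choice of $J$,
$$y[L]=cm_1\le f(pv_1+m_1)\le f(|L|).$$
Lower sets without edge nodes also satisfy $y[L]\le f(|L|)$. Hence $\mathrm R_{\min}\le\ln Z$.

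*If $G$ has a $k$-clique,* let $L$ consist of $m$ edge nodes of $J'$ and the minimal nodes of all its vertices. Then $y[L]=f(pv+m)$ and $|L|\le pv+m-1$. By (9), $\mathrm D(U_L\|Q)\ge\ln Z+1/\nu$.

The divergence in (9) equals $\ln Z$ for each minimal singleton and for the lower set belonging to each copy of $J$. Moreover, $Q$ is a mixture of the uniform distributions on these sets. To see this, give the indicator of each copy the coefficient $e^{-c}$. The sum equals $e^{-y}$ on the edge nodes and is at most 1 on the minimal nodes, where singletons supply the rest.

Write $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon U_L$ accordingly as $\sum_is_iU_{L_i}$. The standard compensation identity states that, for any positive distribution $Q'$,
$$\sum_is_i\mathrm D(U_{L_i}\|Q')=\sum_is_i\mathrm D(U_{L_i}\|Q_\varepsilon)+\mathrm D(Q_\varepsilon\|Q').$$
Apply it to a minimax predictor and to $Q$. Bounding $\mathrm D(Q_\varepsilon\|Q)$ by the $\chi^2$-divergence gives
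$$\mathrm R_{\min}\ge\sum_is_i\mathrm D(U_{L_i}\|Q)-\mathrm D(Q_\varepsilon\|Q)\ge\ln Z+\frac\varepsilon\nu-\varepsilon^2\nu^7.$$
With $\varepsilon=\nu^{-8}/2$ we obtain $\mathrm R_{\min}\ge\ln Z+\nu^{-9}/4$.

The number $\ln Z$ can be computed to the required accuracy in polynomial time. Since $\nu>8$, an approximation of $\mathrm R_{\min}$ within $\nu^{-10}$ distinguishes the two cases. ∎

## VII. Conclusions

The agreement between least squares and universal coding found in [3] comes from majorization. On a co-forest, a single valuation is best for every criterion that respects the relation $\preceq$. This gives exact solutions for code systems, for binary prefix codes and for divergences satisfying (D1)–(D3).

All results concern a single source letter. Theorem 4.2 determines the orders on which one solution serves all symmetric systems of a given profile. For logarithmic loss alone, Corollary 4.1 and Theorem 6.1 give a positive and a negative result, but we have not determined all orders that admit a regression formula.
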